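\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\oI}{\overline{I}}
\newcommand{\brho}{\overline{\rho}}

\begin{document}

\begin{center}
{\large\bf A vertex proof of the exact penalty theorem\\
for the MPEC formulation of zero-norm minimization}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\medskip
\noindent{\bf Abstract.}
We give a short proof of the theorem of Bi, Liu and Pan that the complementarity
penalty for the MPEC formulation of zero-norm minimization is exact. The penalty
function is affine in the auxiliary variable, so a lower bound has to be checked only
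at the vertices of a cube, where it follows from one triangle inequality. The proof
does not sort components, take limits or use an auxiliary lemma, and it yields an
explicit penalty parameter. The same argument identifies the least threshold for
exactness. This threshold never exceeds the one in the earlier proofs, and it can be
smaller by a factor equal to the number of variables.

\medskip
\noindent{\bf Key words:} zero-norm minimization; MPECs; exact penalty; penalty threshold.

\section{Introduction}

Let $A\in\R^{m\times n}$, $b\in\R^m$ and $\delta\ge0$ be given, and write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm.
This paper concerns the problem
\begin{equation}\label{l0}
 \min_{x\in\R^n}\big\{\|x\|_0:\ \|Ax-b\|\le\delta\big\},
\end{equation}
in which $\|x\|_0$ counts the nonzero components of $x$. Our only assumption is that
the feasible set $\CF$ is nonempty; in particular, $\CF$ may be unbounded. Since the
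objective takes finitely many values, the optimal value is attained. We call it $r$.

\medskip

Problem \eqref{l0} is a basic model for the sparse representation of signals and
images \cite{BDE09}. It is NP-hard \cite{Nat95}, and is often replaced by
$l_1$-norm minimization \cite{CDS98} or by a sequence of weighted $l_1$-norm problems
\cite{CWB08}. Bi, Liu and Pan \cite{BLP14} instead wrote it as a mathematical program
with equilibrium constraints (MPEC). Their main theorem, on which their decomposition
method is built, says that moving the complementarity constraint into the objective
with a large finite weight leaves the set of global solutions unchanged. Their proof
starts from a lemma, stated without proof, that the $r$th largest component of $|x|$
is bounded away from zero on $\CF$. It then establishes the two inclusions between
the solution sets, the second by a componentwise analysis of the case of equality.

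\medskip

The simplest complete proof that we know of is due to Liu, Bi and Pan \cite{LBP18},
who treat a wider class of problems. They prove the lemma on the $r$th largest
component by contradiction, passing to subsequences. They then bound the penalty
function from below with the rearrangement inequality, and deduce exactness from this
bound, which they call uniform partial calmness. Eliminating the auxiliary variable
turns the penalty function into the capped $l_1$ function
$\sum_i\min\{1,\rho|x_i|\}$. Related exactness results for capped functions were
obtained by Li and Zhang \cite{LZ17} and by Pan and Chen \cite{PC21}.

\medskip

In this paper we prove the theorem of \cite{BLP14}, under its original hypotheses,
without the lemma on the $r$th largest component. At each vertex of the cube in which
the auxiliary variable lies, the penalty function is a sum of two nonnegative terms,
and for a large weight one of the two is already at least $r$. The whole proof is in
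Section \ref{sec3}. Section \ref{sec4} is a supplement showing that the method loses
nothing in the size of the weight: it determines all weights for which the penalty is
exact.

\medskip

The ingredients of the proof have precedents. Reduction to finitely many vertices is
classical in concave minimization over polyhedra. It was used for exact penalization
by Le Thi, Pham Dinh and Muu \cite{LPM99}, and for the zero-norm by Mangasarian
\cite{Man99} and by Rinaldi, Schoen and Sciandrone \cite{RSS10}. The set $\CF$ need
not be polyhedral, so we apply the reduction to the auxiliary variable alone. The
resulting formula \eqref{vertex} is a form of the relation between capped and trimmed
$l_1$ penalties studied by Bertsimas, Copenhaver and Mazumder \cite{BCM17}, and column
norms also enter the exactness bounds for the trimmed penalty \cite{BCM17,ABN21}. Our
last step, from a lower bound at one weight to exactness at all larger weights, is
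standard and appears in \cite[Proposition 2.1(a)]{LBP18}. What differs from
\cite{BLP14,LBP18} is the way that lower bound is obtained.

\medskip

We write $e$ for the all-ones vector, $|x|$ for the vector of absolute values of $x$,
and $|x|^\downarrow_k$ for the $k$th largest component of $|x|$. An index set
$I\subseteq\{1,\ldots,n\}$ has cardinality $|I|$ and complement $\oI$. The components
of $x$ and the columns of $A$ indexed by $I$ form $x_I$ and $A_I$, and empty sums are
zero. We fix a number $L>0$ such that every column of $A$ has norm at most $L$.

\section{MPEC formulation and its penalty problem}\label{sec2}

This section recalls the two problems to be compared. With
$\Omega:=\CF\times[0,1]^n$, the MPEC of \cite{BLP14} is
\begin{equation}\label{mpec}
 \min_{(x,v)\in\CS}\ \langle e,e-v\rangle,\qquad
 \CS:=\big\{(x,v)\in\Omega:\ \langle v,|x|\rangle=0\big\},
\end{equation}
and its penalty problem with parameter $\rho>0$ is
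\begin{equation}\label{pen}
 \min_{(x,v)\in\Omega}\ f_\rho(x,v):=\langle e,e-v\rangle+\rho\langle v,|x|\rangle .
\end{equation}
Let $\CS^*$ and $\CS_\rho^*$ be their respective sets of global solutions.

\medskip

The vertices of $[0,1]^n$ are the vectors $v^I$ equal to $0$ on an index set $I$ and
to $1$ on $\oI$. At such a vertex,
\begin{equation}\label{vertex}
 f_\rho(x,v^I)=|I|+\rho\|x_{\oI}\|_1 .
\end{equation}
Fix a solution $x^*$ of \eqref{l0}, and let $v^*$ be the vertex that vanishes exactly
on the support of $x^*$. Then
\begin{equation}\label{star}
 (x^*,v^*)\in\CS\quad\mbox{and}\quad f_\rho(x^*,v^*)=r\quad\mbox{for every }\rho>0 .
\end{equation}

\section{Exactness of the penalty problem}\label{sec3}

We now prove the theorem of Bi, Liu and Pan (Theorem 3.1 in the arXiv version of
\cite{BLP14}).

\begin{theorem}\label{main}
There is $\brho>0$ such that $\CS_\rho^*=\CS^*$ for every $\rho>\brho$. Moreover, this
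set is nonempty and the common optimal value is $r$.
\end{theorem}

\begin{proof}
For $|I|<r$, let $d_I:=\min_z\|A_Iz-b\|$. This least squares minimum is attained, and
no vector supported in $I$ is feasible, so $d_I>\delta$. Choose $\brho>0$ such that
$\brho\,(d_I-\delta)\ge rL$ for each of these finitely many sets $I$. For $x\in\CF$
and $|I|<r$,
\begin{equation}\label{triangle}
 d_I\le\|A_Ix_I-b\|\le\|Ax-b\|+\|A_{\oI}\,x_{\oI}\|\le\delta+L\|x_{\oI}\|_1,
\end{equation}
and hence $\brho\,\|x_{\oI}\|_1\ge r$. Thus, for every $x\in\CF$ and every $I$, one of
the two terms of $f_{\brho}(x,v^I)=|I|+\brho\,\|x_{\oI}\|_1$ is at least $r$.

The function $f_{\brho}(x,\cdot)$ is affine and is at least $r$ at every vertex of the
cube, so it is at least $r$ on the whole cube. In other words,
\begin{equation}\label{key}
 f_\rho(x,v)\ge r+(\rho-\brho)\langle v,|x|\rangle\qquad\mbox{for all }(x,v)\in\Omega .
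\end{equation}
Let $\rho>\brho$. By \eqref{key} and \eqref{star}, the minimum of $f_\rho$ over
$\Omega$ equals $r$, is attained, and is attained only in $\CS$. So $f_\rho$ has the
same minimizers over $\Omega$ as over $\CS$, and on $\CS$ it is the objective of
\eqref{mpec}.
\end{proof}

\begin{remark}\label{explicit}
For $r\ge1$, the proof gives the explicit value $\brho=rL/(d-\delta)$, where
$d:=\min_{|I|<r}d_I$ is the error of the best approximation of $b$ by $r-1$ columns
of $A$. For $r=0$ there is no set with $|I|<r$, and the proof applies with any
$\brho>0$.
\end{remark}

\section{Least threshold of the penalty parameter}\label{sec4}

The proofs in \cite{BLP14,LBP18} give exactness for $\rho>1/\alpha$, where
$r\ge1$ and
\[
 \alpha:=\inf_{x\in\CF}|x|_r^\downarrow .
\]
In this section we show that the vertex argument covers this range, and in fact the
largest possible range. Assume $r\ge1$, and put
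\begin{equation}\label{rhostar}
 \mu_I:=\inf_{x\in\CF}\|x_{\oI}\|_1,\qquad
 \rho^*:=\max_{|I|<r}\ \frac{r-|I|}{\mu_I}.
\end{equation}
By \eqref{triangle}, $\mu_I\ge(d_I-\delta)/L>0$ for $|I|<r$, so $0<\rho^*<\infty$.
The next lemma lets us settle the endpoint $\rho=\rho^*$.

\begin{lemma}\label{attain}
For each $I$ with $|I|<r$, the infimum defining $\mu_I$ is attained.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projector onto the orthogonal complement of the range of
$A_I$. Then $\min_z\|A_Iz+A_{\oI}\,w-b\|=\|P(A_{\oI}\,w-b)\|$ for every $w$, so
\[
 \{x_{\oI}:\ x\in\CF\}=\{w:\ \|P(A_{\oI}\,w-b)\|\le\delta\}.
\]
This set is nonempty and closed, and therefore has a point of least $l_1$-norm.
\end{proof}

We can now compare the two solution sets for every value of the parameter.

\begin{theorem}\label{sharp}
Let $r\ge1$ and let $\rho^*$ be given by \eqref{rhostar}.
\begin{description}
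\item[(a)] If $\rho>\rho^*$, then $\CS^*=\CS_\rho^*$.
\item[(b)] If $\rho=\rho^*$, then $\CS^*$ is a proper subset of $\CS_\rho^*$.
\item[(c)] If $0<\rho<\rho^*$, then $\CS^*$ and $\CS_\rho^*$ are disjoint.
\end{description}
\end{theorem}

\begin{proof}
By \eqref{vertex} and \eqref{rhostar}, $f_{\rho^*}(x,v^I)\ge r$ for all $x\in\CF$ and
all $I$. The second paragraph of the proof of Theorem \ref{main} therefore applies
with $\brho=\rho^*$. It gives (a), and also $f_{\rho^*}\ge r$ on $\Omega$.

Let $J$ attain the maximum in \eqref{rhostar}, and let $\widehat x\in\CF$ attain
$\mu_J$, as Lemma \ref{attain} allows. The point $(\widehat x,v^J)$ lies in
$\Omega\setminus\CS$ because $\langle v^J,|\widehat x|\rangle=\mu_J>0$, and
\[
 f_\rho(\widehat x,v^J)=|J|+\rho\mu_J=r+(\rho-\rho^*)\mu_J .
\]
On $\CS^*$ we have $f_\rho=r$ for every $\rho$, since the optimal value of
\eqref{mpec} is $r$ by Theorem \ref{main}. If $\rho=\rho^*$, then $(\widehat x,v^J)$
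and all points of $\CS^*$ minimize $f_\rho$, which proves (b). If $\rho<\rho^*$, then
$f_\rho(\widehat x,v^J)<r$, so no point of $\CS^*$ is a minimizer, which proves (c).
\end{proof}

It remains to compare $\rho^*$ with the earlier threshold. The positivity of $\alpha$,
from which the earlier proofs start, comes out as a consequence.

\begin{proposition}\label{compare}
If $r\ge1$, then $\alpha>0$ and $\rho^*\le1/\alpha\le(n-r+1)\rho^*$.
\end{proposition}

\begin{proof}
Given $x\in\CF$, let $I$ index $r-1$ largest components of $|x|$. Then
\[
 (n-r+1)\,|x|_r^\downarrow\ge\|x_{\oI}\|_1\ge\mu_I\ge1/\rho^*,
\]
which gives $\alpha>0$ and the second inequality. Now let $I$ be any set with $|I|<r$.
Each $x\in\CF$ has at least $r$ components of absolute value at least $\alpha$, and at
least $r-|I|$ of them lie outside $I$. Hence $\mu_I\ge(r-|I|)\alpha$, which gives the
first inequality.
\end{proof}

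Each of the two bounds can hold with equality. If $A$ is the identity matrix, $b=e$
and $\delta=0$, then $r=n$ and $\rho^*=1/\alpha=1$. If $\CF$ is the hyperplane
$x_1+\cdots+x_n=1$, that is, $A=e^T$, $b=1$ and $\delta=0$, then $r=1$,
$\mu_\emptyset=1$ and $\alpha=1/n$, so $\rho^*=1$ while $1/\alpha=n$. With $L=1$, the
explicit value in Remark \ref{explicit} is $n$ in the first example and $1$ in the
second, so it may lie on either side of $1/\alpha$.

\section{Conclusions}

We proved the exact penalty theorem of \cite{BLP14} from the triangle inequality
\eqref{triangle} and the fact that an affine function on a cube is smallest at a
vertex. The same reduction shows that, for $r\ge1$, the penalty is exact if and only
if $\rho>\rho^*$. Like the earlier threshold, our constants depend on the unknown
value $r$, so they do not remove the need to increase $\rho$ adaptively in
computations. It would be useful to find classes of matrices for which $\rho^*$ can be
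estimated efficiently.

\end{document}
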